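\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{statement}{Statement}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bR}{\mathbf{R}}

\title{Local Edge Removal for Coordinate-Wise Linear Functions by a Random Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edge removal problem asks how much rate is lost when one edge is deleted from a network. Wei, Langberg, and Effros showed that if the deleted edge carries a group homomorphism of the source messages, then each source loses at most the capacity of that edge. The blocklength is unchanged, and the probability that some terminal errs does not grow. Their proof goes through an entropic sufficient condition, which they verify by building a partition of the source space and proving that its cells have equal size. We give a direct proof that uses no entropy, no such partition, and no size lemma. The pigeonhole principle supplies one large product set on which the edge is constant, and a random shift of that set controls the error. We also give short proofs of their sufficient condition and of their zero-error theorem for piece-wise homomorphisms whose pieces are product sets.
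\end{abstract}

\section{Introduction}

The \emph{edge removal problem} \cite{HEJ,JEH} asks whether deleting an edge $e^*$ of capacity $R_{e^*}$ from a network can cost a source more than $R_{e^*}$ in rate. It cannot if one node has access to all the sources \cite{HEJ}, if codes are required to be linear \cite{JEH}, or if they are required to be Abelian group codes \cite{WL}. Lee, Langberg, and Effros \cite{LLE} gave a further sufficient condition on the encoding functions, and in undirected networks the loss is $O(R_{e^*})$ \cite{LEundir}. To our knowledge, the general directed case is open. It is tied to the gap between zero-error and vanishing-error capacity \cite{LEzero} and to strong converses \cite{KK}.

Wei, Langberg, and Effros \cite{WLE} took a \emph{local} approach, which constrains only the function on $e^*$ and leaves the rest of the code arbitrary. Their main result has two parts: a sufficient condition in terms of an auxiliary random variable \cite[Thm.~1]{WLE}, and the conclusion that edge removal holds when $e^*$ carries a \emph{coordinate-wise linear} (CWL) function, that is, a homomorphism on a product of finite groups \cite[Thm.~2]{WLE}.

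In this work we prove both parts, with the same rates, blocklength, and error. As in \cite{JEH,WLE}, we confine the sources to a product set on which the message on $e^*$ is constant. This set must be large, and it must contain few decoding errors. For linear codes, Jalali, Effros, and Ho \cite[Sec.~V-D]{JEH} take a product of kernels. When the rest of the code is arbitrary, however, the errors may be concentrated on that set. The proof in \cite{WLE}, which is the only earlier proof of the CWL theorem that we know, therefore partitions the source space and chooses a cell by its error. Since any cell might be chosen, it has to show that every cell is large.

We make the two choices in the opposite order. We first take \emph{one} large product set, which exists by the pigeonhole principle. We then shift it at random, which preserves its size and makes each of its points uniformly distributed. Neither tool is new. Fixing each source's contribution separately goes back to \cite{JEH}, random shifts are the classical device behind coset codes \cite[Sec.~6.2]{Gal}, and random pre-encoding at the sources appears in \cite{LEzero}. Our contribution is to combine them in place of the partition argument.

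Section~\ref{sec:model} sets up the model. Section~\ref{sec:local} proves the sufficient condition. That proof keeps the key observation of \cite{WLE} and discards the construction around it. Section~\ref{sec:cwl} contains the new proof of the CWL theorem, which does not use the sufficient condition, followed by the zero-error piece-wise extension. Section~\ref{sec:compare} compares the arguments, and Section~\ref{sec:conc} concludes. The Appendix shows that the CWL theorem requires the error to be measured jointly over the terminals, as it is in the proofs of \cite{WLE}.

\section{Model and definitions}\label{sec:model}

An instance $\cI$ consists of a directed acyclic network with edge capacities $R_e$, source nodes $\cS=\{1,\dots,k\}$, and terminal nodes, each of which demands some of the sources. Logarithms are to base $2$.

In a code of blocklength $n$, source $i$ holds a message $X_i$ that is uniform on a finite set $\cX_i$. The messages are independent, so $X_\cS=(X_1,\dots,X_k)$ is uniform on $\cX_\cS=\prod_i\cX_i$. Edge $e$ carries a symbol $X_e$ from an alphabet $\cX_e$ of size at most $2^{nR_e}$. This symbol is a function of the symbols entering the tail of $e$, or of $X_i$ if the tail is source $i$. Each terminal estimates its demands by a function of its incoming symbols. By acyclicity, $X_e=\phi_{ge}(X_\cS)$ for a \emph{global encoding function} $\phi_{ge}$.

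A tuple $x\in\cX_\cS$ is \emph{bad} if some terminal errs on it. For nonempty $A\subseteq\cX_\cS$, let $\beta(A)$ be the fraction of tuples in $A$ that are bad. The \emph{error} of the code is $\beta(\cX_\cS)$. An \emph{$(\epsilon,\bR,n)$-code} is a code of blocklength $n$ with
\[
\beta(\cX_\cS)\le\epsilon
\quad\text{and}\quad
\log|\cX_i|\ge nR_i\ \text{ for all } i\in\cS .
\]
An instance that has such a code is \emph{$(\epsilon,\bR,n)$-feasible}.

\emph{Remark:} Section~II of \cite{WLE} words the error requirement separately for each terminal. Its Section~III identifies $\epsilon$ with the fraction of bad tuples, and its proofs use that meaning, as we do. Under the per-terminal reading the CWL theorem would be false (see the Appendix).

Throughout, we fix an edge $e^*$ and let $\cI'$ be $\cI$ with $e^*$ deleted. For a given code we write
\[
\phi=\phi_{ge^*},\qquad q=|\cX_{e^*}|\le 2^{nR_{e^*}} .
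\]

\begin{statement}[Local edge removal \cite{WLE}]\label{st:er}
For an $(\epsilon,\bR,n)$-feasible instance $\cI$, local edge removal at $e^*$ is the assertion that $\cI'$ is $(\epsilon,\bR',n)$-feasible, where $R_i'=\max\{0,R_i-R_{e^*}\}$.
\end{statement}

\section{The sufficient condition for local edge removal}\label{sec:local}

A \emph{box} is a nonempty set $A=\prod_iA_i$ with \emph{sides} $A_i\subseteq\cX_i$. Sources can stay inside a box without coordinating, and an edge that is constant there is not needed. The following lemma records this familiar fact (compare \cite{JEH} and \cite[Cor.~1]{WLE}).

\begin{lemma}\label{lem:box}
Given an $(\epsilon,\bR,n)$-code for $\cI$, let $\phi$ be constant on a box $A$. Then $\cI'$ has a code of blocklength $n$ with source alphabets $A_i$ and error $\beta(A)$. In particular, Statement~\ref{st:er} holds if $\beta(A)\le\epsilon$ and $|A_i|\ge|\cX_i|/q$ for all $i$.
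\end{lemma}

\begin{proof}
Keep all encoders and decoders, but let the head of $e^*$ use the constant in place of the symbol on $e^*$. By induction along a topological order, on any $x\in A$ every remaining edge and every decoder produces the same value as before. Independent uniform messages from the sets $A_i$ form a uniform element of $A$, so the error is $\beta(A)$. Finally, $\log|A_i|\ge0$, and $|A_i|\ge|\cX_i|/q$ gives $\log|A_i|\ge n(R_i-R_{e^*})$.
\end{proof}

For a random variable $Y=f_Y(X_\cS)$, let $A(y)=f_Y^{-1}(y)$, and let $A_i(y)$ be the projection of $A(y)$ to $\cX_i$.

\begin{theorem}[{\cite[Thm.~1]{WLE}}]\label{thm:Y}
Given an $(\epsilon,\bR,n)$-code for $\cI$, Statement~\ref{st:er} holds whenever some $Y=f_Y(X_\cS)$ satisfies:
\begin{enumerate}[label=(\Alph*)]
\item $H(X_{e^*}|Y)=0$;
\item $H(X_\cS|Y)=\sum_iH(X_i|Y)$;
\item for some value $y$ taken by $Y$, we have $\beta(A(y))\le\epsilon$ and $|A_i(y)|\ge|\cX_i|/q$ for all $i$.
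\end{enumerate}
\end{theorem}

\begin{proof}
Joint entropy is at most the sum of the marginal entropies, with equality exactly for independent variables \cite[Thm.~2.6.6]{CT}. So (B) makes the sources independent given each value of $Y$. For the value $y$ in (C) and every $x\in\cX_\cS$,
\[
\Pr(X_\cS=x\mid Y=y)=\prod_i\Pr(X_i=x_i\mid Y=y).
\]
The left side is positive exactly on $A(y)$, and the right side exactly on $\prod_iA_i(y)$. Thus $A(y)$ is a box. By (A), $\phi$ is constant on it, and by (C), Lemma~\ref{lem:box} applies.
\end{proof}

\section{CWL functions}\label{sec:cwl}

\begin{definition}[Coordinate-wise linear \cite{WLE}]
A function $\phi:\cX_\cS\to\cX_{e^*}$ is \emph{CWL} if the sets $\cX_i$ and the image of $\phi$ can be given group structures under which $\phi$ is a homomorphism on the direct product $\cX_\cS$.
\end{definition}

The groups need not be Abelian, and we write $\circ$ for all their operations. Let $f_i(x_i)$ be the value of $\phi$ on the tuple with $x_i$ in position $i$ and identity elements elsewhere. Every $x$ is the product of $k$ such tuples, so
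\begin{equation}\label{eq:split}
\phi(x)=f_1(x_1)\circ\dots\circ f_k(x_k).
\end{equation}

\subsection{Edge removal by a random shift}

\begin{theorem}[{\cite[Thm.~2]{WLE}}]\label{thm:cwl}
If $\cI$ has an $(\epsilon,\bR,n)$-code in which $\phi$ is CWL, then Statement~\ref{st:er} holds.
\end{theorem}

\begin{proof}
\emph{1) Rate:} Each $f_i$ takes at most $q$ values, so it is constant on a set $B_i$ with $|B_i|\ge|\cX_i|/q$. By (\ref{eq:split}), $\phi$ is constant on $B=\prod_iB_i$. Since $\phi(z\circ b)=\phi(z)\circ\phi(b)$, it is also constant on every shift $z\circ B=\prod_i(z_i\circ B_i)$, a box with sides of the same sizes.

\emph{2) Error:} Let $Z$ be uniform on $\cX_\cS$. Then $Z\circ b$ is uniform for each fixed $b$, so
\[
\mathbb{E}\,\beta(Z\circ B)
=\frac1{|B|}\sum_{b\in B}\Pr(Z\circ b\text{ is bad})
=\beta(\cX_\cS)\le\epsilon .
\]
Choose $z$ with $\beta(z\circ B)\le\beta(\cX_\cS)$ and apply Lemma~\ref{lem:box}.
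\end{proof}

In an \emph{Abelian group code} there is a finite Abelian group $G$ with a subgroup $G_a$ for each source or edge $a$, and $X_a$ is the coset $gG_a$ of a single uniform element $g\in G$. The next corollary recovers edge removal for such codes \cite{WL}, \cite[Cor.~2]{WLE}. The reduction to CWL functions is that of \cite[Thm.~4]{WLE20}.

\begin{corollary}
If $\cI$ has an $(\epsilon,\bR,n)$-code that is an Abelian group code, then Statement~\ref{st:er} holds with these parameters for every edge $e^*$.
\end{corollary}

\begin{proof}
The homomorphism $\pi:G\to\prod_iG/G_i=\cX_\cS$ is onto, because the sources are independent. The map $g\mapsto\phi(\pi(g))=gG_{e^*}$ is a homomorphism as well. Hence so is $\phi$, and Theorem~\ref{thm:cwl} applies.
\end{proof}

\subsection{Piece-wise CWL functions}

\begin{definition}
The function $\phi$ is \emph{$K$-piece-wise CWL} if $\cX_\cS$ can be partitioned into $K$ pieces, on each of which $\phi$ agrees with some CWL function from $\cX_\cS$ to $\cX_{e^*}$.
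\end{definition}

This includes all functions covered by \cite[Def.~2]{WLE}. At zero error no shift is needed, and the pigeonhole step suffices.

\begin{theorem}[{\cite[Thm.~3]{WLE}}]\label{thm:piece}
Suppose that $\cI$ has a $(0,\bR,n)$-code in which $\phi$ is $K$-piece-wise CWL and the pieces are boxes. Then $\cI'$ is $(0,\bR',n)$-feasible for some $\bR'$ with $R_i'\ge R_i-R_{e^*}-(\log K)/n$ for all $i$.
\end{theorem}

\begin{proof}
A largest piece $S=\prod_iS_i$ satisfies $|S_i|/|\cX_i|\ge|S|/|\cX_\cS|\ge1/K$ for all $i$. Write the CWL function of this piece in the form (\ref{eq:split}). Each $f_i$ is constant on a set $B_i\subseteq S_i$ of size at least $|S_i|/q\ge|\cX_i|/(Kq)$. Then $\phi$ is constant on the box $\prod_iB_i\subseteq S$, which has no bad tuples. Apply the first assertion of Lemma~\ref{lem:box}.
\end{proof}

\section{On what the random shift replaces}\label{sec:compare}

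The proof of Theorem~\ref{thm:cwl} in \cite{WLE} splits each $\cX_i$ into the level sets of $f_i$ and encodes the resulting partition as an auxiliary variable $Y$. It checks conditions (A) and (B), proves that all level sets of $f_i$ have the same size \cite[Lemma~1]{WLE}, and averages over the cells to obtain (C). It then invokes Theorem~\ref{thm:Y}, whose proof converts (B) back into a statement about product sets.

That argument can be shortened by recognizing the level sets as cosets of a kernel, but it still rests on a structural fact about \emph{all} the level sets. The random shift removes the need for this fact. Size comes from the most popular value of $f_i$, a bound valid for any function with at most $q$ values. Error comes from an identity valid for any nonempty subset $B$ of a finite group. If each $B_i$ is a whole level set, the shifts of $B$ turn out to be the cells of \cite{WLE}, so the two proofs lead to the same family of codes. Ours never needs to know that $B$ is a coset, or that distinct shifts are disjoint.

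\section{Conclusion}\label{sec:conc}

Local edge removal for CWL functions follows from one pigeonhole step and one expectation, with no loss in the parameters of \cite{WLE}. The argument relies on (\ref{eq:split}) to find a large box, and it does not address the edge removal problem for arbitrary encoding functions.

\appendix[The per-terminal error criterion]

None of the proofs above depends on this appendix. Suppose that feasibility only required each terminal, separately, to succeed with probability greater than $1-\epsilon$. With $T$ terminals, the union bound and Theorem~\ref{thm:cwl} would still give error at most $T\epsilon$ after the removal of a CWL edge. The following example shows that $\epsilon$ itself cannot always be kept.

Let $n=1$. A source node $s$ holds a bit $C\in\{1,2\}$, and four further sources hold $4$-bit messages $U_1,U_2,V_1,V_2$. The edges $e^*=(s,r)$, $(r,u)$, and $(r,v)$ have capacity $1$. The remaining edges have capacity $4$. They run from the sources of $U_1,U_2$ to $u$, from the sources of $V_1,V_2$ to $v$, from $u$ to $u'$, from $v$ to $v'$, and from each of $u',v'$ to each of two terminals $t_1,t_2$. Terminal $t_j$ demands $(U_j,V_j)$.

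\emph{With $e^*$:} Send $C$ on $e^*$. This is a coordinate projection, hence CWL. Node $r$ forwards $C$, nodes $u$ and $v$ send $U_C$ and $V_C$, and both terminals receive and output $(U_C,V_C)$. Each terminal succeeds with probability at least $1/2$, so the per-terminal requirement is met with $\epsilon=0.6$.

\emph{Without $e^*$:} Consider any code in which each of $U_1,U_2,V_1,V_2$ has rate at least $3$. Node $r$ has no input, so the symbol $W$ on $(u,u')$ is a function of $(U_1,U_2)$, and the symbol $W'$ on $(v,v')$ is a function of $(V_1,V_2)$. Let $p_j$ be the best probability of guessing $U_j$ from $W$, and $p_j'$ that of guessing $V_j$ from $W'$.

Since $W$ takes at most $16$ values, the best guesses of $U_1$ and $U_2$ are both correct on at most $16$ of the at least $64$ equally likely pairs. Hence $p_1+p_2\le5/4$, and likewise $p_1'+p_2'\le5/4$. The pairs $(U_j,W)$ and $(V_j,W')$ are independent, so $t_j$ succeeds with probability at most
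\[
\sum_{w,w'}\max_{a,b}\Pr(U_j{=}a,W{=}w)\Pr(V_j{=}b,W'{=}w')=p_jp_j'.
\]
By the inequality of arithmetic and geometric means, $(p_1p_1')(p_2p_2')\le(5/8)^4$. Some terminal therefore succeeds with probability at most $25/64<0.4=1-\epsilon$.

\end{document}
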